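\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\M{{\mathcal M}}
\def\W{{\mathcal W}}

\title{Information divergences and the chain rule for a single experiment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Lacker showed that relative entropy is essentially the only divergence obeying the chain rule. We determine what remains of this result when the rule is imposed for a single experiment $S$, performed on an arbitrary event after an arbitrary first stage. The divergence is assumed lower semicontinuous, monotone under data processing, and positive and finite at $S$. If the log-likelihood ratio of $S$ lies in no lattice $h\Z$, the divergence must be a multiple of relative entropy. For lattice experiments of finite entropy there are counterexamples, and we construct all of them from monetary risk measures on the circle $\R/h\Z$. For binary $S$ with finite log-likelihood ratios $x_1,x_2$, a defect $\epsilon$ in the rule guarantees an error $O(\epsilon^{1/r})$ on experiments with bounded log-likelihood ratio if and only if $|x_2/x_1-l/k|\ge ck^{-r}$ for some $c>0$ and all fractions $l/k$. Thus the stability exponent never exceeds $1/2$, and there is none for Liouville ratios. Similar lattice dichotomies are proved for a fixed first stage, and for law invariant risk measures tested on one bounded gamble.
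\end{abstract}

\maketitle

\section{Introduction}

This paper asks how much of the chain rule is needed to single out relative entropy. Following Lacker \cite{lacker}, a \emph{divergence} assigns a number $\alpha(\nu|\mu)\in[0,\infty]$ to each pair of probability measures on any Polish space, subject to the following conditions:
\begin{enumerate}
\item $\alpha(\mu|\mu)=0$.
\item $\alpha(\nu|\mu)=\infty$ unless $\nu\ll\mu$.
\item $\alpha(\cdot|\mu)$ is lower semicontinuous in total variation.
\item $\alpha(\nu K|\mu K)\le\alpha(\nu|\mu)$ for every Markov kernel $K$.
\item $\alpha(\cdot|\mu)$ is convex.
\end{enumerate}
These are the minimal penalty functions of law invariant convex risk measures. Our uniqueness results will not use (5), and we call a functional satisfying (1)--(4) a \emph{predivergence}. The \emph{chain rule} is the identity
\begin{equation}\label{chain}
\alpha\big(\nu(dx)K^\nu_x(dy)\,\big|\,\mu(dx)K^\mu_x(dy)\big)=\alpha(\nu|\mu)+\int\nu(dx)\,\alpha(K^\nu_x|K^\mu_x).
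\end{equation}
Corollary 3.6 of \cite{lacker} states, under an extra regularity assumption, that a divergence satisfying \eqref{chain} either is a multiple of the relative entropy $H(\nu|\mu)=\int\log(d\nu/d\mu)\,d\nu$ or is one of two functionals with values in $\{0,\infty\}$.

Call a pair $R=(\nu,\mu)$ with $\nu\ll\mu$ an \emph{experiment}, and write $\alpha(R)=\alpha(\nu|\mu)$. Throughout, $S=(\nu_0,\mu_0)$ is a fixed experiment with $\nu_0\ne\mu_0$. Let $R\otimes_AS$ be the experiment which performs $R$ and then, if the outcome lies in the event $A$, performs $S$. Its kernels $(K^\nu_x,K^\mu_x)$ equal $(\nu_0,\mu_0)$ on $A$ and $(\mu_0,\mu_0)$ off $A$. We keep only the following instances of \eqref{chain}:
\begin{equation}\label{rule}
\alpha(R\otimes_AS)=\alpha(R)+\nu(A)\alpha(S),\quad\text{for all experiments }R=(\nu,\mu)\text{ and all events }A.
\end{equation}
In words, one observation of $S$ has the same price whatever has been seen before. Nothing is assumed about any other second stage.

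Whether \eqref{rule} suffices is a question of arithmetic. Say that $S$ is \emph{lattice} if $\log(d\nu_0/d\mu_0)\in h\Z$ holds $\nu_0$-a.s.\ for some $h>0$. Theorem \ref{th:main} shows that if $S$ is not lattice, then a predivergence satisfying \eqref{rule} and $0<\alpha(S)<\infty$ is a multiple of $H$. This applies, for instance, to the single coin toss $\nu_0=(\frac23,\frac13)$, $\mu_0=(\frac12,\frac12)$.

The conclusion fails if this $\mu_0$ is replaced by $(\frac13,\frac23)$. The basic counterexamples are the $f$-divergences $H_\theta$ obtained by interpolating $z\log z$ linearly between the points $e^{\theta+kh}$, $k\in\Z$. We show that for lattice $S$, with $h$ maximal, the solutions with $0<\alpha(S)<\infty$ are exactly the positive multiples of
\[
R\mapsto\Phi\big(\theta\mapsto H_\theta(R)\big),
\]
where $\Phi$ is a monotone, cash additive and normalized functional on $C(\R/h\Z)$. The jointly convex solutions are those which come from a convex $\Phi$.

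Near-lattice behavior limits the stability of the characterization. Suppose $S$ has two outcomes, with finite log-likelihood ratios $x_1,x_2$. Suppose also that $\alpha(S)=H(S)$ and that \eqref{rule} holds up to an error $\epsilon\nu(A)$. Theorem \ref{th:stability} shows that the estimate $|\alpha-H|=O(\epsilon^{1/r})$ holds for all such $\alpha$, on experiments with a given bound on the log-likelihood ratio, if and only if
\[
\inf_{k\ge1,\ l\in\Z}k^r\left|\frac{x_2}{x_1}-\frac lk\right|>0.
\]
For nonlattice $S$, the supremum of the valid H\"older exponents is therefore the reciprocal of the irrationality exponent of $x_2/x_1$. The lower bounds are attained by $f$-divergences, so convexity does not help.

Characterizations of $H$ by the chain rule have a long history; see \cite{hobson,baez-fritz,leinster}, the survey \cite{csiszar}, and \cite{longo} for von Neumann algebras. Lacker's version rests on the theorem of Kupper and Schachermayer \cite{ks} on time consistent risk measures, which has since been reduced to two periods by F\"ollmer \cite{follmer} and by Beiglb\"ock, Pesenti and Sylvestre \cite{bps}. Closest to \eqref{rule} are the axioms of Pomatto, Strack and Tamuz \cite{pst-cost}, who characterize combinations of relative entropies by additivity on products, linearity under dilution, and a continuity condition; see also \cite{mpst-renyi,mpst-mas}. Their axioms involve no adaptivity, but, as in the other characterizations just cited, both stages range over a rich class of experiments or gambles. Sampling from one fixed source is studied by Morris and Strack \cite{morris-strack} for Brownian signals and by Li and Liu \cite{li-liu} for large budgets. We have not found in this literature a characterization by one experiment, the lattice classification, or the stability exponent.

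Several ingredients of the proofs are borrowed. The function $C_m$ below is the tail of the perfected log-likelihood ratio of \cite{mpst-renyi}, and the representation of $f$-divergences as integrals of it is classical \cite{liese-vajda}. The idea of forcing a stochastic comparison by adding independent noise appears in \cite{pst-noise}. Our Lipschitz estimate uses a variant of the filling scheme of potential theory (see \cite{rost}). Diophantine conditions are known to govern rates in the renewal theorem \cite{carlsson}.

Section \ref{se:prelim} sets up the notation and constructs the lattice examples. Section \ref{se:second} proves the classification, and Section \ref{se:stability} the stability theorem. Section \ref{se:first} fixes the first stage instead of the second. Section \ref{se:risk}, which is independent of Sections \ref{se:second}--\ref{se:first}, gives a version of the Kupper--Schachermayer theorem for one gamble.

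\section{Experiments and divergences}\label{se:prelim}

For an experiment $(\nu,\mu)$, let $Z=d\nu/d\mu$ and $L=\log Z$. We call the distribution $m$ of $L$ under $\nu$ the \emph{law} of the experiment. The set $\M$ of all laws consists of the probability measures on $\R$ with $\int e^{-x}m(dx)\le1$. Indeed, given such an $m$, take $\nu=m$ and $\mu=e^{-x}m$, and put the missing mass of $\mu$ on an extra point. Let $\M_0$ be the set of finitely supported $m\in\M$ with $\int e^{-x}m(dx)=1$; this means that $Z$ takes finitely many values, all positive. The law of $S$ is denoted $s$, and $G$ is the closed subgroup of $\R$ generated by its support. Since $s\ne\delta_0$, either $G=\R$ or $G=h\Z$ for some $h>0$.

For $m\in\M$ and $t\in\R$ define
\begin{equation}\label{C}
C_m(t)=\int(1-e^{t-x})^+m(dx)=\int(Z-e^t)^+d\mu=\sup_A\big(\nu(A)-e^t\mu(A)\big).
\end{equation}
Write $C_0(t)=(1-e^t)^+$, so that $C_m=m*C_0$, and set $U_m=C_m-C_0$. For $t\le0$ we have $U_m(t)=\int(e^t-Z)^+d\mu$. Hence $U_m$ is continuous, takes values in $[0,1]$, is nondecreasing on $(-\infty,0]$ and is nonincreasing on $[0,\infty)$. Also $U_s(0)>0$.

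The difference $C_0(t-x)-C_0(t)$ has the sign of $x$, and its integral over $t$ is $x$. Since $\int x^-\,m(dx)\le1$, Tonelli's theorem gives
\begin{equation}\label{integral}
\int U_m(t)\,dt=\int x\,m(dx)=H(\nu|\mu).
\end{equation}

\begin{lemma}\label{le:basic}
The value of a predivergence $\alpha$ on an experiment depends only on its law. Writing it as $\alpha(m)$, we have:
\begin{enumerate}
\item If $C_{m'}\le C_m$, then $\alpha(m')\le\alpha(m)$.
\item If $m_n,m\in\M$ and $C_{m_n}\to C_m$ pointwise, then $\alpha(m)\le\liminf_n\alpha(m_n)$.
\item For each $m\in\M$ there are $m_n\in\M_0$ with $C_{m_n}\le C_m$, $C_{m_n}\to C_m$ and $\alpha(m_n)\to\alpha(m)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Blackwell's theorem for dichotomies \cite{blackwell,torgersen} says that $(\nu',\mu')=(\nu K,\mu K)$ for some kernel $K$ if and only if $\int(Z'-z)^+d\mu'\le\int(Z-z)^+d\mu$ for all $z>0$. This gives the first assertion and (1).

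In (2), the convex functions $z\mapsto\int(Z_n-z)^+d\mu_n$ converge, so the distribution of $Z_n$ under $\mu_n$ converges weakly to that of $Z$ under $\mu$. The quantile functions then converge a.e., and in $L^1[0,1]$ by Scheff\'e's lemma. Use them as densities with respect to Lebesgue measure and apply lower semicontinuity.

For (3), take finite $\sigma$-fields $\mathcal G_n$ increasing to the Borel $\sigma$-field, and let $Z_n=(1-\frac1n)\E^\mu[Z|\mathcal G_n]+\frac1n$. Then $Z_n\le Z$ in convex order and $Z_n\to Z$ in $L^1(\mu)$. Apply (1) and (2).
\end{proof}

\subsection{Periodic divergences}
Fix $h>0$, set $\beta=h/(1-e^{-h})$, and let $p$ be the $h$-periodic function with
\[
p(x)=\beta(1-e^{-x})-x,\quad 0\le x\le h.
\]
It is Lipschitz, concave on $[0,h]$, and zero on $h\Z$. Its maximum is $p(\log\beta)=\beta-1-\log\beta$, which is asymptotic to $h^2/8$ as $h\downarrow0$. For $\theta\in\R/h\Z$ define
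\[
\Delta_m(\theta)=\int p(x-\theta)\,m(dx)-p(-\theta),\qquad H_\theta(m)=H(m)+\Delta_m(\theta).
\]
These are the Riemann sums of the integral \eqref{integral}:
\begin{equation}\label{sum}
h\sum_{k\in\Z}U_m(\theta+kh)=H_\theta(m).
\end{equation}
To see this, let $q(x)=h\sum_k[C_0(kh-x)-C_0(kh)]$. Telescoping gives $q(x+h)=q(x)+h$, and a geometric series gives $q(x)=\beta(1-e^{-x})$ on $[0,h]$. Thus $q(x)=x+p(x)$. By Tonelli's theorem again, the left side of \eqref{sum} is $\int[q(x-\theta)-q(-\theta)]\,m(dx)$.

\begin{definition}
A map $\Phi:C(\R/h\Z)\to\R$ is \emph{monetary} if it is nondecreasing, $\Phi(0)=0$, and $\Phi(g+c)=\Phi(g)+c$ for constants $c$. For such $\Phi$, let $H^\Phi(m)=H(m)+\Phi(\Delta_m)$, with the value $\infty$ on pairs which are not absolutely continuous.
\end{definition}

\begin{proposition}\label{pr:examples}
Let $\Phi$ be monetary.
\begin{enumerate}
\item $H^\Phi$ is a predivergence. If $\Phi$ is convex, it is a jointly convex divergence.
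\item $H^\Phi$ satisfies \eqref{rule} for every $S$ whose law is carried by $h\Z$.
\item Each $H_\theta$ satisfies \eqref{chain} whenever the law of the first stage is carried by $h\Z$.
\item $H_0$ is subadditive; that is, it satisfies \eqref{chain} with ``$\le$'' for all stages.
\end{enumerate}
\end{proposition}
\begin{proof}
By \eqref{C} and \eqref{sum}, each $H_\theta$ is jointly convex and monotone under kernels. Where $H$ is finite we have $H^\Phi=\Phi(\theta\mapsto H_\theta)$, and elsewhere $H^\Phi=\infty$. This gives data processing, and joint convexity when $\Phi$ is convex. The functions $z\mapsto zp(\log z-\theta)$ are Lipschitz uniformly in $\theta$. So $\nu\mapsto\Phi(\Delta_m)$ is continuous in total variation on the closed set $\{\nu\ll\mu\}$, and $H^\Phi$ inherits lower semicontinuity from $H$.

The log-likelihood ratio of a two-stage experiment is the sum $L_1+L_2$ of those of its stages. Claims (2) and (3) now follow from the chain rule for $H$ and the periodicity of $p$.

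For (4) it suffices to show $p(x+y)\le p(x)+p(y)$ for $x,y\in[0,h]$. If $x+y\le h$, this follows from concavity and $p(0)=0$. Otherwise apply the same argument to $p(-\,\cdot)$ at the points $h-x$ and $h-y$.
\end{proof}

\section{A fixed second stage}\label{se:second}

The main result says that the examples above are the only obstruction.

\begin{theorem}\label{th:main}
Let $\alpha$ be a predivergence which satisfies \eqref{rule} and $0<\alpha(S)<\infty$. Then $H(S)<\infty$, and with $c=\alpha(S)/H(S)$ the following hold:
\begin{enumerate}
\item If $G=\R$, then $\alpha=cH$.
\item If $G=h\Z$, then $\alpha=cH^\Phi$ for some monetary $\Phi$. If $\alpha$ is jointly convex, $\Phi$ can be chosen convex.
\end{enumerate}
\end{theorem}

In case (2) it follows that $|\alpha/c-H|\le\beta-1-\log\beta$ wherever $H$ is finite. This bound is attained by $H_0$ at $m=\delta_{\log\beta}$.

\begin{remark}
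The event $A$ in \eqref{rule} is essential. If $A$ must be the whole space, the R\'enyi divergences are solutions. If $A$ must satisfy $\nu(A)=\mu(A)$, as it does when decided by an independent coin, the reverse entropy $H(\mu|\nu)$ is a solution.
\end{remark}

We first restate \eqref{rule} in terms of laws. For a measure $0\le\sigma\le m$, with total mass $|\sigma|$, set
\begin{equation}\label{step}
m^\sigma=m-\sigma+\sigma*s,\qquad\text{so that}\qquad C_{m^\sigma}=C_m+\sigma*U_s.
\end{equation}
The law of $R\otimes_AS$ is $m^\sigma$, where $\sigma=\nu(A\cap\{L\in\cdot\})$. Every $\sigma\le m$ arises in this way, after adjoining to $R$ an independent variable which is uniform under both measures. Thus \eqref{rule} says that $\alpha(m^\sigma)=\alpha(m)+|\sigma|\alpha(S)$. With Section \ref{se:stability} in mind, we allow an error.

\begin{definition}
A predivergence with $a:=\alpha(S)<\infty$ has \emph{defect at most} $\epsilon\ge0$ if, for all $m\in\M$ and $0\le\sigma\le m$,
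\[
\alpha(m)+(a-\epsilon)|\sigma|\le\alpha(m^\sigma)\le\alpha(m)+(a+\epsilon)|\sigma|.
\]
\end{definition}

\subsection{A Lipschitz estimate}
Let $\W$ be Wiener's Banach space of continuous $g:\R\to\R$ with
\[
\|g\|:=\sum_{k\in\Z}\sup_{[k,k+1]}|g|<\infty.
\]
By \eqref{integral} and the monotonicity of $U_m$ on each half-line, $\|U_m\|\le H(m)+2$.

\begin{lemma}\label{le:lipschitz}
There is a constant $\Gamma$, depending only on $S$, with the following property. If $0\le b<\infty$ and a predivergence satisfies $\alpha(m^\sigma)\le\alpha(m)+b|\sigma|$ for all $m\in\M$ and $0\le\sigma\le m$, then
\[
\alpha(m')\le\alpha(m)+\Gamma b\,\|(C_{m'}-C_m)^+\|
\]
for all $m,m'\in\M$ for which the norm is finite.
\end{lemma}
\begin{proof}
Choose $u>0$ and an integer $J\ge1$ with $U_s\ge u$ on $[-1/J,1/J]$, and let $\Gamma=J/u$. Give the interval $I_j=[j/J,(j+1)/J)$ the budget
\[
v_j=u^{-1}\sup_{I_j}(C_{m'}-C_m)^+,\qquad\text{so that}\qquad\sum_jv_j\le\Gamma\|(C_{m'}-C_m)^+\|.
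\]
We sample $S$ from each interval until its budget is spent. Let $m_0=m$ and $m_{n+1}=m_n^{\sigma_n}$, where the restriction of $\sigma_n$ to $I_j$ is the multiple of $m_n|_{I_j}$ with mass
\begin{equation}\label{budget}
\sigma_n(I_j)=\min\Big\{m_n(I_j),\ v_j-\sum_{i<n}\sigma_i(I_j)\Big\}.
\end{equation}
The measure $\sigma=\sum_n\sigma_n$ has $|\sigma|\le\sum_jv_j<\infty$. Hence $m_n$ converges in total variation to some $m_\infty\in\M$, and $C_{m_\infty}=C_m+\sigma*U_s$ by \eqref{step}. Lemma \ref{le:basic}(2) gives $\alpha(m_\infty)\le\alpha(m)+b|\sigma|$. It therefore suffices to prove $C_{m'}\le C_{m_\infty}$.

Suppose $m_\infty(I_j)>0$. Since $\sigma_n(I_j)\to0$, the minimum in \eqref{budget} is eventually attained by its second term, so $\sigma(I_j)=v_j$. Thus $C_{m_\infty}\ge C_m+uv_j\ge C_{m'}$ on $I_j$. By continuity the inequality holds on the support of $m_\infty$.

Now let $F(z)=C_{m'}(\log z)-C_{m_\infty}(\log z)$, which tends to zero as $z\downarrow0$ and as $z\uparrow\infty$. On each component of $(0,\infty)\setminus\exp(\operatorname{supp}m_\infty)$, the first term is convex and the second is affine. So $F$ is convex there, with nonpositive limits at both ends, and hence $F\le0$.
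\end{proof}

\subsection{Smoothing by independent samples}
For a bounded random variable $\tau$ with values in $\{0,1,2,\dots\}$, write $s^{*\tau}=\sum_jP(\tau=j)s^{*j}$. For real $t\ge0$, let $s^{[t]}=s^{*\tau}$, where $\tau\in\{\lfloor t\rfloor,\lceil t\rceil\}$ has mean $t$.

\begin{proposition}\label{pr:key}
Suppose $\alpha$ has defect at most $\epsilon$. Then, for all $m\in\M$ and all such $\tau$,
\begin{equation}\label{wald}
\alpha(m)+(a-\epsilon)\E\tau\le\alpha(m*s^{*\tau})\le\alpha(m)+(a+\epsilon)\E\tau.
\end{equation}
If moreover $m'\in\M$, $g\in\W$ and $C_{m'}-C_m\le g$, then
\begin{equation}\label{key}
\alpha(m')\le\alpha(m)+2\epsilon\,\E\tau+\Gamma(a+\epsilon)\|s^{*\tau}*g\|.
\end{equation}
\end{proposition}
\begin{proof}
The law $m*s^{*\tau}$ is reached from $m$ by finitely many steps \eqref{step}, with $\sigma_j=P(\tau>j)\,m*s^{*j}$ for $j=0,1,\dots$. Their masses sum to $\E\tau$, which proves \eqref{wald}. Next, $C_{m'*s^{*\tau}}-C_{m*s^{*\tau}}\le s^{*\tau}*g$. Apply Lemma \ref{le:lipschitz} to these two laws, and then \eqref{wald} to each.
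\end{proof}

For $g\in\W$ or $g\ge0$, define a $G$-periodic function $\Pi g$ by
\[
\Pi g(\theta)=\int g(t)\,dt\ \text{ if }G=\R,\qquad \Pi g(\theta)=h\sum_kg(\theta+kh)\ \text{ if }G=h\Z.
\]
It is continuous when $g\in\W$. By \eqref{integral} and \eqref{sum}, $\Pi U_m(\theta)$ equals $H(m)$ in the first case and $H_\theta(m)$ in the second. Fix a continuous compactly supported $\chi\ge0$ with $\Pi\chi=1$; for example $\chi(t)=h^{-1}(1-|t|/h)^+$, with $h=1$ if $G=\R$.

\begin{lemma}\label{le:ergodic}
Let $\kappa_N=N^{-1}\sum_{j=0}^{N-1}s^{*j}$. If $g\in\W$ and $\Pi g=0$, then $\|\kappa_N*g\|\to0$.
\end{lemma}
\begin{proof}
The translations $T_xf=f(\cdot-x)$ are strongly continuous on $\W$ and have norm at most $2$. So $\W_0=\{f\in\W:\|\kappa_N*f\|\to0\}$ is a closed subspace, and by telescoping it contains $s*f-f$ for each $f\in\W$. By the Hahn--Banach theorem, it suffices to show $\Lambda g=0$ for each $\Lambda\in\W^*$ which vanishes on $\W_0$.

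For $f\in\W$, the function $u(x)=\Lambda(T_xf)$ is bounded and continuous, and $u(x)=\int u(x+y)s(dy)$. The Choquet--Deny theorem \cite{choquet-deny} says that such a function has every point of $G$ as a period. Thus $\Lambda T_x=\Lambda$ for $x\in G$. If $G=\R$, then $\Lambda g=\Lambda(\chi*g)=(\Lambda\chi)\int g=0$. If $G=h\Z$, then
\[
\Lambda g=\Lambda\Big(h\sum_kg\,T_{kh}\chi\Big)=\Lambda\Big(h\sum_k\chi\,T_{-kh}g\Big)=\Lambda(\chi\,\Pi g)=0,
\]
since both series converge absolutely in $\W$.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}
\emph{Step 1.} We claim that
\begin{equation}\label{compare}
H(m')<\infty\ \text{ and }\ \Pi U_{m'}\le\Pi U_m\quad\Longrightarrow\quad\alpha(m')\le\alpha(m).
\end{equation}
First we find $g_1\in\W$ with $C_{m'}-C_m\le g_1$ and $\Pi g_1\le0$. If $H(m)<\infty$, take $g_1=U_{m'}-U_m$. If $H(m)=\infty$, take continuous compactly supported $0\le\chi_n\uparrow1$. The continuous functions $\Pi(\chi_nU_m)$ increase to $\infty$ on the compact space $\R/G$, hence uniformly. So $g_1=U_{m'}-\chi_nU_m$ works for large $n$.

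Now $g=g_1-\chi\,\Pi g_1$ satisfies $g\ge g_1$ and $\Pi g=0$. Apply \eqref{key} with $\epsilon=0$ and $s^{*\tau}=\kappa_N$. Letting $N\to\infty$ and using Lemma \ref{le:ergodic} proves \eqref{compare}.

\emph{Step 2.} Suppose $H(S)=\infty$. Then $H(s^{[t]})=\infty$ for $0<t\le1$. By \eqref{compare} and \eqref{wald}, $\alpha(m')\le ta$ for all $m'\in\M_0$ and all such $t$. Lemma \ref{le:basic}(3) then gives $a=0$, a contradiction. So $H(S)<\infty$.

If $H(m)=\infty$, then \eqref{compare} gives $\alpha(m)\ge\alpha(s^{*n})=na$ for all $n$, so $\alpha(m)=\infty$. If $H(m)<\infty$, then Lemma \ref{le:lipschitz} gives $\alpha(m)\le\Gamma a\|U_m\|<\infty$. It remains to consider laws of finite entropy.

\emph{Step 3.} For two such laws let $d=\max(\Pi U_{m'}-\Pi U_m)$. Since $s^{[t]}$ is carried by $G$, replacing $m$ by $m*s^{[t]}$ adds the constant $tH(S)$ to $\Pi U_m$. By \eqref{wald} it adds $ta$ to $\alpha(m)$. Apply \eqref{compare} to $m*s^{[t]}$ and $m'*s^{[t']}$, where $t=d^+/H(S)$ and $t'=d^-/H(S)$. The result is
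\begin{equation}\label{maxbound}
\alpha(m')-\alpha(m)\le c\max(\Pi U_{m'}-\Pi U_m).
\end{equation}
If $G=\R$, taking each of $m,m'$ in turn to be $\delta_0$ gives $\alpha=cH$. If $G=h\Z$, define
\[
\Phi(g)=\inf_{m:\,H(m)<\infty}\big\{\alpha(m)/c+\max(g-\Pi U_m)\big\},\quad g\in C(\R/h\Z).
\]
This is nondecreasing and commutes with the addition of constants. By \eqref{maxbound}, $\Phi(\Pi U_m)=\alpha(m)/c$. In particular $\Phi(0)=0$, so $\Phi$ is finite and monetary, and $\alpha=cH^\Phi$.

Finally, suppose $\alpha$ is jointly convex. Mixing two experiments on disjoint spaces mixes their laws, so $m\mapsto\alpha(m)$ is convex. The expression in braces is then convex in $(m,g)$, and therefore $\Phi$ is convex. \hfill\qedsymbol

\medskip
In particular, the conclusion of \cite[Corollary 3.6]{lacker} needs neither convexity nor the regularity assumption made there.

\begin{corollary}
A predivergence satisfying \eqref{rule} for every $S$ is a positive multiple of $H$, or vanishes on all experiments, or is infinite whenever $\nu\ne\mu$.
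\end{corollary}
\begin{proof}
Outside the last case, Lemma \ref{le:lipschitz} shows that $\alpha$ is finite wherever $H$ is. Pick a nonlattice $S$ of finite entropy. If $\alpha(S)>0$, apply Theorem \ref{th:main}. If $\alpha(S)=0$, apply Lemma \ref{le:lipschitz} with $b=0$ and then Lemma \ref{le:basic}(3).
\end{proof}

\section{Stability and Diophantine approximation}\label{se:stability}

In this section $\nu_0$ and $\mu_0$ have full support on a two-point space. Thus $s=w_1\delta_{x_1}+w_2\delta_{x_2}$ with $w_1,w_2>0$ and $x_1>0>x_2$. Set
\[
\omega=x_2/x_1,\qquad d_k=\operatorname{dist}(k\omega,\Z).
\]
Every negative number is the ratio $\omega$ of some $S$. Fix $M>0$, and let $\operatorname{err}(\epsilon)$ be the supremum of $|\alpha(R)-H(R)|$ over all experiments $R$ with $e^{-M}\le d\nu/d\mu\le e^M$ $\mu$-a.s., and all predivergences $\alpha$ with $\alpha(S)=H(S)$ and defect at most $\epsilon$.

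\begin{theorem}\label{th:stability}
For $S$ and $M$ as above and any $r>0$, the following are equivalent:
\begin{enumerate}
\item $\operatorname{err}(\epsilon)=O(\epsilon^{1/r})$ as $\epsilon\downarrow0$.
\item The same bound holds when $\alpha$ ranges only over $f$-divergences.
\item $\inf_{k\ge1}k^{r-1}d_k>0$.
\end{enumerate}
\end{theorem}

By Dirichlet's approximation theorem, (3) forces $r\ge2$. So no $S$ of this kind admits an exponent above $1/2$, and $1/2$ is attained exactly when $\omega$ is badly approximable. If $\omega$ is a Liouville number, \eqref{rule} characterizes $H$, but no H\"older estimate holds.

Below, implicit constants depend only on $S$, $M$, $r$ and, when it is assumed, the constant in (2) or (3). Write $\hat s(\xi)=\int e^{i\xi x}s(dx)$. For $k\in\Z$, let $l_k$ be an integer nearest to $k\omega$, and set
\[
\xi_k=\frac{2\pi(w_1k+w_2l_k)}{H(S)}=\frac{2\pi k}{x_1}+O(d_k),\qquad J_k=\{\xi:|\xi x_1-2\pi k|\le\pi\}.
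\]
The second expression for $\xi_k$ uses $H(S)=x_1(w_1+w_2\omega)$.

\begin{lemma}\label{le:resonance}
For every $k\in\Z$ we have $|1-\hat s(\xi_k)|\lesssim d_k^2$, and $|1-\hat s(\xi)|\gtrsim|\xi-\xi_k|+d_k^2$ for $\xi\in J_k$.
\end{lemma}
\begin{proof}
For an integer $l$, put $u=\xi x_1-2\pi k$ and $v=\xi x_2-2\pi l$. Then
\begin{equation}\label{taylor}
\hat s(\xi)=w_1e^{iu}+w_2e^{iv}=1+i(w_1u+w_2v)+O(u^2+v^2).
\end{equation}
If $l=l_k$, then $w_1u+w_2v=H(S)(\xi-\xi_k)$. If also $\xi=\xi_k$, then $u,v=O(d_k)$, which gives the first bound.

For $\xi\in J_k$, choose $l$ so that $|v|\le\pi$. Taking real parts gives $|1-\hat s(\xi)|\gtrsim u^2+v^2$. Since $v-\omega u=2\pi(k\omega-l)$, this and \eqref{taylor} yield
\[
|1-\hat s(\xi)|\gtrsim|w_1u+w_2v|+|k\omega-l|^2.
\]
If $l=l_k$, this is the second bound. Otherwise $|k\omega-l|\ge1/2$, while $|\xi-\xi_k|+d_k^2\lesssim1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:stability}]
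($1\Rightarrow2$) This is trivial.

($2\Rightarrow3$) Let $k$ be large, $\xi=\xi_k\ge1$ and $\lambda=1/(2\xi^2)$. The function
\[
f(z)=z\log z+\lambda z\big(\cos(\xi\log z)-1\big)
\]
has $f(1)=0$ and $zf''(z)\ge1-\lambda(\xi+\xi^2)\ge0$. Its $f$-divergence is $\alpha_k(m)=H(m)+\lambda(\operatorname{Re}\hat m(\xi)-1)$, and
\[
\alpha_k(m^\sigma)=\alpha_k(m)+|\sigma|H(S)+\lambda\operatorname{Re}\big[\hat\sigma(\xi)(\hat s(\xi)-1)\big].
\]
By Lemma \ref{le:resonance}, both $|\alpha_k(S)-H(S)|$ and the defect of $\alpha_k$ are $O(k^{-2}d_k^2)$. So $c_k=H(S)/\alpha_k(S)$ tends to $1$, and the normalized divergence $c_k\alpha_k$ has defect $O(k^{-2}d_k^2)$.

Let $R$ be the binary experiment with log-likelihood ratios $\pm x$, where $x=\pi/\xi\le M$. Then $H(R)=x\tanh(x/2)\le\pi^2\lambda$ and $\alpha_k(R)=H(R)-2\lambda$. For large $k$, therefore,
\[
H(R)-c_k\alpha_k(R)\ge\lambda\gtrsim k^{-2}.
\]
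Now (2) gives $k^{-2}\lesssim(k^{-2}d_k^2)^{1/r}$, that is, $d_k\gtrsim k^{1-r}$ for all large $k$. In particular $\omega$ is irrational, and (3) follows.

($3\Rightarrow1$) Recall that $r\ge2$. Let $0<\epsilon\le1$, take $\alpha$ and $R$ as in the definition of $\operatorname{err}(\epsilon)$, and let $m$ be the law of $R$. Put $t=H(m)/H(S)\le M/H(S)$ and $m'=s^{[t]}$. Then $H(m')=H(m)$, and \eqref{wald} gives $|\alpha(m')-H(m)|\le\epsilon t$.

Let $g=C_m-C_{m'}$. Both laws are carried by a fixed compact interval, and both give $e^{-x}$ integral one. So $g$ vanishes outside that interval. Moreover $|g|\le1$ and $\int g=0$. Since $C_0''-C_0'=\delta_0$ in the sense of distributions, we also have $g''-g'=m-m'$. Hence
\[
|\hat g(\xi)|\lesssim\min(|\xi|,\xi^{-2}).
\]
Apply \eqref{key} in both directions, taking for $\tau$ the sum of three independent uniform variables on $\{0,\dots,N-1\}$. This gives
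\begin{equation}\label{tradeoff}
|\alpha(m)-H(m)|\lesssim\epsilon N+\|\kappa_N^{*3}*g\|.
\end{equation}

The function $\kappa_N^{*3}*g$ is supported in an interval of length $O(N)$. Summing a geometric series gives $|\hat\kappa_N|\le3/(1+N|1-\hat s|)$. By Fourier inversion and Lemma \ref{le:resonance},
\begin{align*}
\|\kappa_N^{*3}*g\|&\lesssim N\sum_{k\in\Z}\int_{J_k}\frac{\min(|\xi|,\xi^{-2})\,d\xi}{(1+Nd_k^2+N|\xi-\xi_k|)^3}
\lesssim\frac1N+\sum_{k\ge1}\frac{1}{k^2(1+Nd_k^2)^2}.
\end{align*}
The term $1/N$ comes from $k=0$, where $\xi_0=d_0=0$.

Let $Q$ be a positive integer and $N=\lceil Q^{2(r-1)}\rceil$, so that $1/N\le Q^{-2}$. By (3), as $k$ runs over any $q$ consecutive integers, the points $k\omega$ are separated modulo one by $\gtrsim q^{1-r}$. We use this in two ranges.

On a block $jQ\le k<(j+1)Q$ with $j\ge1$, the separation is $\gtrsim N^{-1/2}$. So the sum of $(1+Nd_k^2)^{-2}$ over the block is $O(1)$, and these blocks contribute $\lesssim\sum_j(jQ)^{-2}\lesssim Q^{-2}$.

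On a dyadic block $q\le k<2q$ with $q\le Q$, the points are separated from each other and from $0$ by $\gtrsim q^{1-r}$. So the sum of $d_k^{-4}$ over the block is $\lesssim q^{4(r-1)}$, and the block contributes $\lesssim q^{-2}(q/Q)^{4(r-1)}$. Since $4(r-1)>2$, these contributions also sum to $O(Q^{-2})$.

Thus the right side of \eqref{tradeoff} is $\lesssim\epsilon Q^{2(r-1)}+Q^{-2}$. Choose $Q=\lceil\epsilon^{-1/(2r)}\rceil$.
\end{proof}

\section{A fixed first stage}\label{se:first}

If $S$ is performed first, the same dichotomy appears, but only the linear functionals $\Phi$ survive.

\begin{theorem}\label{th:first}
Suppose $\nu_0$ is not a point mass. Let $\alpha$ be a predivergence with $0<\alpha(S)<\infty$ which satisfies \eqref{chain} whenever $(\nu,\mu)=S$ and $x\mapsto(K^\nu_x,K^\mu_x)$ takes at most two values. If $G=\R$, then $\alpha$ is a multiple of $H$. If $G=h\Z$, then $\alpha=\int H_\theta\,\gamma_0(d\theta)$ for a finite positive measure $\gamma_0$ on $\R/h\Z$.
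\end{theorem}

The converse is Proposition \ref{pr:examples}(3). Point masses must be excluded, since for them the R\'enyi divergences are solutions.

\begin{proof}
For an event $B$ let $s_B=\nu_0(B\cap\{L\in\cdot\})$ and $b=\nu_0(B)$, and put $[m,m']=s_B*m+s_{B^c}*m'$. The hypothesis reads
\begin{equation}\label{firstrule}
\alpha([m,m'])=a+b\,\alpha(m)+(1-b)\alpha(m'),\qquad a=\alpha(S).
\end{equation}
Choose $B$ with $0<b<1$. The law
\[
\big[[\delta_0,m],[m',\delta_0]\big]=s_B*s_B+s_{B^c}*s_{B^c}+s_B*s_{B^c}*(m+m')
\]
depends only on $m+m'$, and its $\alpha$-value is $2a+b(1-b)(\alpha(m)+\alpha(m'))$. Hence $2\alpha(\frac{m+m'}2)=\alpha(m)+\alpha(m')$.

Next let $m\in\M_0$ be carried by $[-M,M]$. Then $C_m=C_0$ outside this interval, and $C_m\le1-e^{-M}$ on it. By the law of large numbers, $C_{s^{*n}}(M)\to1$. So $C_m\le C_{s^{*n}}$ for some $n$ depending only on $M$ and $S$, and $\alpha(m)\le na$. Thus $\alpha$ is bounded and midpoint affine on each segment of $\M_0$, and hence affine on $\M_0$.

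Identify $\M_0$ with the finitely supported distributions of $Z$ on $(0,\infty)$ with mean one, and extend $\alpha$ linearly to all finitely supported signed measures. This gives $f:(0,\infty)\to\R$ with $f(1)=0$ and $\alpha=\int f(Z)\,d\mu$ on $\M_0$. Every $z>0$ is an atom of one of these distributions. Splitting that atom into two with mean $z$ cannot decrease $\alpha$, so $f$ is convex. Let $\gamma$ be the image of the measure $f''$ under $\log$. Taylor's formula gives
\[
\alpha(m)=\int U_m\,d\gamma,\quad m\in\M_0.
\]
By Lemma \ref{le:basic}(3) and Fatou's lemma, this holds on all of $\M$.

Now let $B$ be arbitrary and $m\in\M_0$. Since $U_{[m,\delta_0]}=U_s+s_B*U_m$, equation \eqref{firstrule} shows that
\[
\int U_m(t-x)\,\gamma(dt)=\int U_m\,d\gamma
\]
for $s$-a.e.\ $x$, and by continuity for all $x$ in the support of $s$. Splitting an atom changes $U_m$ by a tent function of $e^t$, and every compactly supported tent arises in this way up to a positive factor. Such tents determine Radon measures, so $\gamma$ is $G$-invariant. Conclude by \eqref{integral} or \eqref{sum}.
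\end{proof}

\section{Risk measures and a single gamble}\label{se:risk}

Let $\rho$ be a nondecreasing, cash additive, normalized and law invariant functional on $L^\infty$ of a nonatomic probability space. Convexity is not assumed. Fix a bounded $Y$ with $\E Y<0$ and $P(Y>0)>0$, and let $\eta>0$ be the positive solution of $\E e^{\eta Y}=1$. Say that $\rho$ is \emph{indifferent to} $Y$ if
\[
\rho(X+1_AY')=\rho(X)
\]
for every bounded $X$, every event $A$, and every copy $Y'$ of $Y$ independent of $(X,1_A)$. When $\rho(Y)=0$, this is a special case of time consistency. It is the analogue of \eqref{rule} for risk measures, though not its dual.

\begin{theorem}\label{th:risk}
Let $Y$ and $\eta$ be as above.
\begin{enumerate}
\item If $P(Y\in h\Z)<1$ for all $h>0$, the only $\rho$ indifferent to $Y$ is $\rho(X)=\eta^{-1}\log\E e^{\eta X}$.
\item If $Y\in h\Z$ a.s., there is a convex, acceptance consistent, non-entropic $\rho$ indifferent to $Y$.
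\end{enumerate}
\end{theorem}
\begin{proof}
(1) The entropic risk measure is clearly indifferent to $Y$. Conversely, let $\rho$ be indifferent to $Y$, let $W_n$ be a random walk with steps distributed as $Y$, independent of $X$, and put $K=\|Y\|_\infty$. By iteration, $\rho(X+W_\tau)=\rho(X)$ for every bounded stopping time $\tau$, which may also depend on $X$ and on an independent coin.

Let $\tau_b$ be the first $n$ with $X+W_n>b$. Under the tilted step distribution $e^{\eta y}P(Y\in dy)$, the walk is nonlattice with positive mean. By the renewal theorem, its overshoot over a high level converges in law to a positive variable $O$ with a density \cite[Chapter 3]{gut}. Undoing the tilt gives, uniformly in $t\in[0,K]$,
\begin{equation}\label{cramer}
\lim_{b\to\infty}e^{\eta b}P(\tau_b<\infty,\ X+W_{\tau_b}>b+t)=\E[e^{\eta X}]\,\zeta(t),\qquad\zeta(t):=\E[e^{-\eta O}1_{\{O>t\}}].
\end{equation}
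The uniformity holds because these functions are monotone in $t$ and $\zeta$ is continuous.

Suppose $\lambda:=\E e^{\eta X}>\lambda':=\E e^{\eta X'}$. Let $\tau'$ be the passage time of $X'+W$ over $b$. Let $\tau$ be the passage time of $X+W$ over a level chosen by the coin, equal to $b$ with probability $\lambda'/\lambda$ and to $b+K$ otherwise. The limits in \eqref{cramer} for $\tau'$ and $\tau$ are respectively $\lambda'\zeta(t)$ and $\lambda'\zeta(t)+(\lambda-\lambda')e^{-\eta K}\zeta(0)$. So we may fix $b>\|X'\|_\infty$ and $\delta>0$ with
\[
P(\tau<\infty,\ X+W_\tau>b+t)\ge P(\tau'<\infty,\ X'+W_{\tau'}>b+t)+2\delta,\quad0\le t\le K.
\]
Choose $n$ with $P(n<\tau<\infty)\le\delta$, let $V=X+W_{\tau\wedge n}$, and take $M>\|V\|_\infty$. Since $\E Y<0$, there is $n'$ with $P(X'+W_{n'}>-M)\le\delta$. Let $V'=X'+W_{\tau'\wedge n'}$. For $-M\le y\le b+K$ and $t=(y-b)^+$,
\[
P(V'>y)\le P(\tau'<\infty,\ X'+W_{\tau'}>b+t)+\delta\le P(\tau\le n,\ X+W_\tau>b+t)\le P(V>y).
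\]
For the other $y$ the inequality between the two ends is trivial, as $V>-M$ and $V'\le b+K$. So $V$ dominates $V'$ stochastically, and $\rho(X')=\rho(V')\le\rho(V)=\rho(X)$. Taking $X$ or $X'$ constant identifies $\rho$.

(2) Let $\ell$ interpolate $e^{\eta x}$ linearly between the points of $h\Z$. Consider the shortfall risk measure
\[
\rho(X)=\inf\{c\in\R:\E\ell(X-c)\le1\},
\]
which is convex because $\ell$ is. Since $\ell(x+y)=e^{\eta y}\ell(x)$ for $y\in h\Z$, we have $\E\ell(x+Y)=\ell(x)$ for all $x$. Hence $\rho$ is indifferent to $Y$.

As $\rho(Y)=0$, it could be entropic only with parameter $\eta$. This is excluded because $\ell(x)>e^{\eta x}$ off $h\Z$, so $\rho(X)>0$ for any bounded $X$ with a density and $\E e^{\eta X}=1$. Finally, $\log\ell(x)-\eta x$ is $h$-periodic, concave on $[0,h]$ and zero at $0$. It is therefore subadditive, as in Proposition \ref{pr:examples}(4). Thus $\ell(x+y)\le\ell(x)\ell(y)$, and by \cite[Proposition 5.2]{lacker} this implies acceptance consistency, $\rho(X)\le\rho(\rho(X|\mathcal G))$ for all $X$ and $\mathcal G$.
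\end{proof}

\end{document}
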